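\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,mathtools,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pt}[1]{\mathbf{1}_{#1}}
\newcommand{\mus}{\mu_{\star}}
\newcommand{\Run}{\textnormal{\textsc{Run}}}
\newcommand{\Verify}{\textnormal{\textsc{Verify}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{Instance-Optimal Quantum Exploration:\\ Ground States with a Known Gap, and Best Arms without One}
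\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the query complexity of two quantum pure exploration problems \emph{on every instance}, up to constant factors and at constant confidence. The first is ground-state energy estimation with a guiding state of overlap $\gamma$ and a known precision or gap $\Delta$. This is a multi-armed bandits (MABs) problem whose arms are hidden eigenvectors, and its worst-case complexity was recently shown to be $\Theta(1/(\gamma\Delta))$. The second is best-arm identification in quantum MABs, where Wang, You, Li, and Childs [AAAI'21] gave bounds that match up to polylogarithmic factors.

Both problems have the same answer $Q$, the largest trace norm of a weighted Cauchy matrix built from the gaps. We first show that every correct algorithm needs $\Omega(Q)$ queries, even if it is tailored to the spectrum of the instance. We then give one algorithm that, knowing only $\gamma$ and $\Delta$, estimates the energy and prepares the ground state with $O(Q)$ queries. For best-arm identification, we attain $O(Q)$ with no knowledge of the gaps. Quantum best-arm identification thus has an instance-optimal algorithm, which is known to be impossible classically.
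\end{abstract}

\section{Introduction}\label{sec:intro}

In pure exploration for multi-armed bandits (MABs), we want to identify the arm of largest mean among $n$ arms with few pulls. Let $\Delta_{[i]}$ be the difference between the largest and the $i$-th largest means, and let $H=\sum_{i\ge2}1/\Delta_{[i]}^2$. The classical problem is now understood instance by instance. Chen and Li \cite{CL16} conjectured that the optimal cost of a randomly ordered instance, at constant confidence, is $\Theta(H(1+\Ent))$, where the \emph{gap entropy} $\Ent$ measures how $H$ is spread over the scales of the gaps. Following progress in \cite{CLQ17}, the conjecture was proved for Gaussian arms by Aronow, Kallus, and Lopatto \cite{AKL26} (see also \cite{YZZ26}). No single algorithm achieves this cost on all instances: an iterated-logarithmic loss is unavoidable already for two arms \cite{Far64}.

Less is known when the arms can be queried in superposition. Wang, You, Li, and Childs \cite{WYLC21} gave an algorithm with $\sqrt H\cdot\mathrm{polylog}(n/\Delta_{[2]})$ queries and a lower bound of $\Omega(\sqrt H)$. They asked whether the polylogarithmic factor can be reduced, and whether $n$ can be removed from it. They also pointed out an obstacle: classical elimination maintains the set of surviving arms, and listing this set takes $\Omega(n)$ queries.

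The same problem arises, with \emph{hidden} arms, in the computation of ground states. Here the arms are the eigenvectors of a Hamiltonian, and a guiding state of overlap $\gamma$ with the ground state takes the place of the uniform superposition over $n=1/\gamma^2$ arms. Suppose that the precision, or a lower bound on the spectral gap, is a known number $\Delta$. After the near-tight bounds of \cite{LT20,MdW23}, a series of recent papers \cite{JW26,SdW26,JSWdW26,CGWZ26} established the \emph{worst-case optimal} complexity $\Theta(\sqrt n/\Delta)$. This bound charges every excited state as if it were at distance $\Delta$ from the ground state. Very recently, \cite{GA27} lifted quantum best-arm identification to hidden arms and obtained a bound that depends on the excitation profile, up to logarithmic factors.

For both problems, the counterpart of the question of Chen and Li has remained open.
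\begin{quote}\centering\it
What is the optimal number of quantum queries for each individual instance, and can one algorithm achieve it on all instances?
\end{quote}
There are two reasons to seek the answer up to constants.
\begin{itemize}
\item The log-free worst-case bounds and the instance-sensitive bounds with logarithmic losses are incomparable. An instance-optimal algorithm is at least as good as both on every spectrum.
\item Classically, the factor hidden in $\tilde O(H)$ is the price of not knowing which arm has which gap. One cannot tell what quantum queries do to this price while logarithms are ignored.
\end{itemize}

\subsection{Our Contributions}

We answer the question for both problems. Following the bandit convention, we look for the \emph{largest} eigenvalue. For gaps $x_1,x_2,\ldots$ with multiplicities $w_1,w_2,\ldots$, define
\[
Q=\sup_{q}\left\|\left(\frac{\sqrt{q(a)\,w_i}}{a+x_i}\right)_{a,i}\right\|_1 ,
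\]
where $q$ ranges over finitely supported distributions on $[0,\infty)$ and $\|\cdot\|_1$ is the trace norm. For best-arm identification, the $x_i$ are the gaps of the suboptimal arms. For hidden arms, $x_i$ is $\Delta$ plus the gap of the $i$-th eigenvalue (the top one included), and $w_i$ is $n$ times its weight in the guiding state.

\begin{result}[Lower bound, informal of Theorem~\ref{thm:lb}]\label{rst:lb}
In both problems, for every spectrum bounded away from $0$ and $1$, every correct algorithm makes $\Omega(Q)$ expected queries on some input with that spectrum.
\end{result}

The algorithm in Result~\ref{rst:lb} may be designed for the given spectrum, as long as it stays correct on all inputs. Our algorithms show that this freedom is worth only a constant factor.

\begin{result}[Upper bounds, informal of Theorems~\ref{thm:known} and~\ref{thm:unknown}]\label{rst:ub}
Given only $n$ and $\Delta$, one algorithm estimates the top eigenvalue to within $\Delta/2$ with $O(Q)$ expected queries. It also prepares the top eigenstate if the spectral gap is at least $\Delta$. Given only $n$, one algorithm identifies the best arm with $O(Q)$ expected queries.
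\end{result}

We always have $Q\le\sqrt n/\Delta$, so Result~\ref{rst:ub} recovers the optimal worst-case number of Hamiltonian queries. It can be much smaller: if all but $O(1/n)$ of the weight lies at constant gaps, then $Q=O(\sqrt n+1/\Delta)$. Table~\ref{tab} compares our results with earlier ones.

\begin{table}[h]\centering
\begin{tabular}{@{}c|c|c|c@{}}\toprule
Arms & $\Delta$ is given & Queries & Remark and Reference\\\midrule
Hidden & Yes & $\Theta(\sqrt n/\Delta)$ & Worst case, \cite{JW26,SdW26,JSWdW26,CGWZ26}\\
Known & No & $\Omega(\sqrt H)$ and $\sqrt H\,\mathrm{polylog}(n/\Delta_{[2]})$ & \cite{WYLC21}\\
Hidden & Yes & $\Theta(Q)$ & Instance-wise, Theorems~\ref{thm:lb} and~\ref{thm:known}\\
Known & No & $\Theta(Q)$ & Instance-wise, Theorems~\ref{thm:lb} and~\ref{thm:unknown}\\\bottomrule
\end{tabular}
\caption{Query complexities at constant confidence.}\label{tab}
\end{table}

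Appendix~\ref{sec:entropy} relates $Q$ to the classical quantities. The ratio $Q/\sqrt H$ is at most doubly logarithmic in $\min\{n,1/\Delta_{[2]}\}$, which addresses both questions of \cite{WYLC21}. It is always $\Omega(1+\Ent)$, so the speedup is less than quadratic whenever the entropy is unbounded. It can also be unbounded while $\Ent=O(1)$. Thus gap entropy does \emph{not} determine the quantum complexity.

All our bounds concern queries at constant confidence, and we make no claim on gate counts. If the guiding state comes from a black-box circuit, we call that circuit once per query, and we do not optimize these calls separately.

\subsection{Our Techniques}

Our upper bound has parallels with the work of Karpov and Wang \cite{KW25} on streaming MABs with a known gap. Their key observation is that a known $\Delta_{[2]}$ confines elimination to a ladder of $O(\log n)$ precisions, from $\mathrm{poly}(n)\cdot\Delta_{[2]}$ down to $\Delta_{[2]}$. They also show that one threshold per rung can replace the set of survivors. A quantum algorithm cannot afford that set either, so storing thresholds is a natural way around the obstacle of \cite{WYLC21}.

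\paragraph{Lower Bound.} As in \cite{AW24,KW25}, we plant a better arm at a hidden position and at a hidden height $a$ above the best mean. Raising an arm of gap $x$ changes the oracle by $a+x$, which is how the Cauchy matrix enters the adversary method \cite{HLS07,Bel15}. The difficulty is that the remaining arms reveal which arm was raised. We hide this by exchanging it with an arm of larger gap, a move that also appears in the classical proof of \cite{AKL26}. Our adversary matrix has entries of both signs, and the exchanges must preserve their cancellations. We achieve this by grouping the arms according to the tail sums of $H$, and drawing the partner from one common distribution per group.

\paragraph{Upper Bound.} With a budget of $B$ queries, we descend the ladder of precisions $2^{l/2}/B$, from about $\sqrt n/B$ to $1/B$. On rung $l$ we store one threshold, which is exceeded by fewer than $2^l$ arms. The dual of the program that defines $Q$ turns the stored thresholds into a sampler for the survivors, through the state conversion method of \cite{BY23,BJY24}. (Such transducers also underlie \cite{JW26,JSWdW26,CGWZ26}.) A sample on rung $l$ costs about $B/2^{l/2}$, so the costs add up geometrically, as in quantum minimum finding \cite{DH96}.

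It remains to find $B$ without paying for a union bound over the guesses. If $\Delta$ is known, we anchor the guesses at $B=2^j/\Delta$. The top $2^j$ arms are then affordable wherever they lie, so guess $j$ relies only on rungs whose error is exponentially small in $j$. If $\Delta$ is unknown, we give each candidate arm one verification run, whose error decays with the rank of the candidate.

\section{Preliminary}\label{sec:prelim}

This section fixes the notation and the model. The standard quantum tools are in Appendix~\ref{sec:tools}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and the operator norms, and $\circ$ for the entrywise product. All hidden constants are absolute. A \emph{profile} $\sigma$ is a finitely supported measure on $(0,\infty)$. Its total mass is $|\sigma|$, and $\pt x$ is the unit mass at $x$. We write $\sigma'\preceq\sigma$ if $\sigma'((0,t])\le\sigma((0,t])$ for all $t$.

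\begin{definition}
For a profile $\sigma$ and a finitely supported distribution $q$ on $[0,\infty)$, let $M_q(\sigma)$ be the matrix with entries $\sqrt{q(a)\sigma(x)}/(a+x)$. Define $Q(\sigma)=\sup_q\|M_q(\sigma)\|_1$ and $H(\sigma)=\sum_x\sigma(x)/x^2$.
\end{definition}

\subsection{The Quantum Multi-armed Bandits Model}

The oracle is a unitary $\mathcal O$ on a finite-dimensional space $\mathcal X\otimes\mathcal W$, where $\mathcal X$ is the arm register and $\mathcal W$ contains a reward qubit. A query applies $\mathcal O$ or $\mathcal O^\dagger$, possibly with control. Algorithms may measure and decide adaptively when to stop. Let $\Pi_{\rm rew}$ project on reward $1$, and put
\[
P=\mathcal O^\dagger\Pi_{\rm rew}\mathcal O,\qquad A=(I\otimes\langle0|)\,P\,(I\otimes\ket0)=\sum_\lambda\lambda\,\Pi_\lambda .
\]
The eigenvalues $\lambda\in[0,1]$ are the mean rewards, and $\mus$ is the largest one.

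\paragraph{Hidden arms.} The algorithm knows a unit vector $\psi\in\mathcal X$, an integer $n\ge1$, and $\Delta\in(0,1]$. The \emph{mass} of $\lambda$ is $m(\lambda)=n\|\Pi_\lambda\psi\|^2$, and we are promised that $m(\mus)\ge1$. The task is to estimate $\mus$ to within $\Delta/2$. The profile of the input is
\[
\sigma_\Delta=\sum_\lambda m(\lambda)\,\pt{\mus+\Delta-\lambda}.
\]
For $1\le k\le n$, let $\mu_{[k]}$ be the largest $\lambda$ with $m([\lambda,1])\ge k$. Thus $\mu_{[1]}=\mus$.

\paragraph{Known arms.} This is the model of \cite{WYLC21}. Here $n\ge2$ and $\mathcal O=\sum_{i=1}^n\ket i\langle i|\otimes\mathcal O_i$, so $A=\mathrm{diag}(\mu_1,\ldots,\mu_n)$. The best arm $\star$ is unique, and the task is to output it. We write $Q(\mu)=Q(\sum_{i\ge2}\pt{\Delta_{[i]}})$. When $\psi$ is the uniform superposition, every arm has mass $1$.

\begin{remark}
The Hadamard test on a block-encoding of a Hamiltonian $\mathsf H$ is an oracle with $A=(I-\mathsf H)/2$, whose top eigenstate is the ground state. A guiding state of overlap at least $\gamma$ corresponds to $n=\lceil1/\gamma^2\rceil$. If the guiding state is given by a circuit $V$, we use the oracle $\mathcal O(V\otimes I)$ and $\psi=\ket0$.
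\end{remark}

\section{Technical Lemmas for the Complexity Measure}\label{sec:tech}

We collect the properties of $Q$ that both bounds use. Splitting an atom of $\sigma$ into several columns does not change $M_qM_q^\top$, so it does not change the trace norm. The choice $q=\pt0$ and the triangle inequality then give the following.

\begin{observation}\label{obs:basic}
We have $Q(\sigma)\ge\sqrt{H(\sigma)}$ and $Q(\sigma+\sigma')\le Q(\sigma)+Q(\sigma')$. Multiplying all masses by $\alpha$ and all positions by $\beta$ multiplies $Q$ by $\sqrt\alpha/\beta$.
\end{observation}

The first lemma is the dual description of $Q$.

\begin{lemma}\label{lem:factor}
Let $x_0$ be the smallest point of $\sigma$. There are vectors $u(a)$ for $a\ge0$ and $v(x)$ for $x\ge x_0$ in a real Hilbert space such that $\|u(a)\|\le1$, $\ip{u(a)}{v(x)}=1/(a+x)$, and
\[
\sum_x\sigma'(x)\|v(x)\|^2\le4Q(\sigma)^2\qquad\text{for all }\sigma'\preceq\sigma .
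\]
In particular, $\sigma'\preceq\sigma$ implies $Q(\sigma')\le2Q(\sigma)$.
\end{lemma}
\begin{proof}
We first treat the points $y$ in the support of $\sigma$. Let $c(a)=(\sqrt{\sigma(y)}/(a+y))_y$, and let $\mathcal C$ be the closed convex hull of the matrices $c(a)c(a)^\top$. It is compact, and $Q(\sigma)=\max_{X\in\mathcal C}\tr X^{1/2}$. Let $X\in\mathcal C$ maximize $\tr(X+\eps I)^{1/2}$, and put $Y=(X+\eps I)^{1/2}$. For small $\eps>0$ we have $(\tr Y)^2\le\frac32Q(\sigma)^2$. First-order optimality gives
\[
c(a)^\top Y^{-1}c(a)\le\tr(Y^{-1}X)\le\tr Y .
\]
Let $u_0(a)=Y^{-1/2}c(a)/\sqrt{\tr Y}$, and let $v_y$ be column $y$ of $Y^{1/2}$ times $\sqrt{\tr Y/\sigma(y)}$. Then $\|u_0(a)\|\le1$, $\ip{u_0(a)}{v_y}=1/(a+y)$, and $\sum_y\sigma(y)\|v_y\|^2=(\tr Y)^2$. Taking $a=0$ shows $\|v_y\|\ge1/y$.

We now extend to all $x\ge x_0$. Let $k(a)\in L^2(0,\infty)$ be the function $s\mapsto2a\sqrt s\,e^{-as}$. Then $\|k(a)\|\le1$ and $\ip{k(a)}{k(z)}=4az/(a+z)^2$. For $y\le x$ we therefore have
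\[
\frac{x}{a+x}-\frac{y}{a+y}=\int_y^x\ip{k(a)}{k(z)}\frac{dz}{4z}.
\]
Given $x$, choose the support point $y\le x$ with the smallest $\|v_y\|$, and set
\[
u(a)=\frac{u_0(a)\oplus k(a)}{\sqrt2},\qquad v(x)=\sqrt2\left(\frac yx\,v_y\oplus\frac1{x}\int_y^xk(z)\frac{dz}{4z}\right).
\]
Their inner product is $1/(a+x)$. The integral term has norm at most $\ln(x/y)/(4x)\le1/(4y)\le\|v_y\|/4$. Hence $\|v(x)\|^2\le\omega(x):=\frac{17}8\min_{y\le x}\|v_y\|^2$. As $\omega$ is nonincreasing, $\sum\sigma'\omega\le\sum\sigma\omega\le4Q(\sigma)^2$. The last claim follows since the trace norm of a product is at most the product of the Frobenius norms.
\end{proof}

We often combine this with scaling. If $\sigma'$ arises from some of the atoms of $\sigma$ by multiplying each mass by at most $\alpha$ and each position by at least $\beta$, then
\begin{equation}\label{eq:shift}
Q(\sigma')\le2\sqrt\alpha\,Q(\sigma)/\beta .
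\end{equation}

The second lemma bounds the interaction between different ranges of gaps.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}[label=\alph*).]
\item If $q$ is supported on $[b,\infty)$ and $\sigma$ on $[x_0,\infty)$, with $b,x_0\ge0$ not both zero, then $\|M_q(\sigma)\|_1\le\sqrt{|\sigma|}/(b+x_0)$.
\item Let $\sigma=\sum_{g=1}^G\sigma_g$, where $\sigma_g$ is supported on $[t_{g-1},t_g]$ and $0=t_0\le\cdots\le t_G=\infty$. Then
\[
Q(\sigma)\le\Big(\sum_gQ(\sigma_g)^2\Big)^{1/2}+3\sum_g\sqrt{H(\sigma_g)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a), let $t$ be the largest point of $\sigma$ and expand $\frac1{a+x}=\sum_{k\ge0}\frac{(t-x)^k}{(a+t)^{k+1}}$. Term $k$ gives a rank-one matrix of norm at most $\sqrt{|\sigma|}(t-x_0)^k/(b+t)^{k+1}$. These norms sum to the claimed bound.

For b), split the columns of $\sigma_g$ into three blocks of rows. The rows $a\in[t_{g-1},t_g)$ have trace norm at most $q([t_{g-1},t_g))^{1/2}Q(\sigma_g)$, and Cauchy--Schwarz over $g$ gives the first term. By a), the rows $a\ge t_g$ contribute at most $\sqrt{|\sigma_g|}/t_g\le\sqrt{H(\sigma_g)}$. For the rows $a<t=t_{g-1}$, expand $\frac1{a+x}=\sum_{k\ge0}\frac{(t-a)^k}{(x+t)^{k+1}}$. Since $x\ge t$, term $k$ has norm at most $2^{-k}\sqrt{H(\sigma_g)}$.
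\end{proof}

Observation~\ref{obs:basic} and part a) give
\begin{equation}\label{eq:window}
\max\{1/\Delta,\sqrt n/2\}\le Q(\sigma_\Delta)\le\sqrt n/\Delta .
\end{equation}

\section{Lower Bound: An Adversary for Every Spectrum}\label{sec:lb}

We call an algorithm \emph{correct} if it succeeds with probability at least $0.9$ on every input of its model.

\begin{theorem}[Formalization of Result~\ref{rst:lb}]\label{thm:lb}
\begin{enumerate}[label=\alph*).]
\item Let $\mu\in[\frac14,\frac34]^n$ have a unique best arm. Every correct algorithm for known arms makes $\Omega(Q(\mu))$ expected queries on a uniformly random permutation of $\mu$.
\item Let $\Delta\le\frac1{16}$, and let $m$ be a finitely supported measure on $[\frac14,\frac34]$ of total mass $n$, whose top point has mass at least $1$. Every correct algorithm for hidden arms makes $\Omega(Q(\sigma_\Delta))$ expected queries on some input with masses $m$.
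\end{enumerate}
\end{theorem}

We use \emph{rotation oracles}: on each basis vector $z$ of $\mathcal X$, the oracle rotates the reward qubit by the angle $\arcsin\sqrt{\mu_z}$. Both parts follow from one family of inputs.

\begin{definition}[The planted family]\label{def:family}
Fix a level $\tau$, a finite set of \emph{slots} $s$, and \emph{labels} $l\in[N]$ with $0<x_1\le\cdots\le x_N\le1$. Each label has numbers $x_l(s)\in[(1-\eps_l)x_l,x_l]$, where $\eps_l\in[0,1]$. The space $\mathcal X$ has basis vectors $(i,s)$ for $i\in[N]$, and possibly others on which all inputs agree.
\begin{itemize}
\item A \emph{low} input is given by a permutation $\pi$ of $[N]$. The mean at $(i,s)$ is $\tau-x_{\pi(i)}(s)$.
\item A \emph{high} input $(a,r,\pi)$, with $a\in(0,\frac1{16}]$ and $r\in[N]$, is the low input $\pi$ with all means of label $r$ raised to $\tau+a$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:planted}
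Suppose that all means lie in $[\frac18,\frac78]$ and $\sum_l\eps_l^2=O(1)$. Then distinguishing low from high inputs with error $1/5$ takes $\Omega(Q(\sigma))$ queries, where $\sigma=\sum_l\pt{x_l}$.
\end{lemma}
\begin{proof}
We identify sets of labels with their profiles, and write $H=H(\sigma)$.

\emph{Groups and partners.} Let $T(l)=\sum_{r\ge l}x_r^{-2}$. For $g\ge0$, let $G_g=\{l:2^{-g-1}H<T(l)\le2^{-g}H\}$. These are intervals of labels with $H(G_g)\le2^{-g}H$. Sums over $g$ below range over the nonempty groups. Since $\sum_gQ(G_g)^2\ge H$, Lemma~\ref{lem:blocks}b) gives
\begin{equation}\label{eq:groups}
Q(\sigma)\le13\Big(\sum_gQ(G_g)^2\Big)^{1/2}.
\end{equation}
Define the partners of $G_g$ to be $R_g=\{\max G_g\}\cup G_{g+1}$. The labels after $R_g$ contribute at most $2^{-g-2}H$ to $T(\max G_g)>2^{-g-1}H$, so $H(R_g)\ge H(G_g)/4$. Each label lies in at most two sets $R_g$, and $x_l\le x_r$ for all $l\in G_g$ and $r\in R_g$. Let $p_g(r)=x_r^{-2}/H(R_g)$, which is a distribution on $R_g$.

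\emph{Heights.} By Lemma~\ref{lem:blocks}a), the rows $a>\frac1{16}$ of any $M_q(G_g)$ have trace norm at most $16\sqrt{|G_g|}\le16\sqrt{H(G_g)}$. A single row with $a\to0$ gives $\sqrt{H(G_g)}$. Hence some $q_g$ supported on $(0,\frac1{16}]$ has $\|M_{q_g}(G_g)\|_1\ge Q(G_g)/18$. By the duality of the trace and operator norms, there is a real matrix $Z^g$ with $\|Z^g\|\le1$ and
\begin{equation}\label{eq:Z}
\sum_a\sqrt{q_g(a)}\sum_{l\in G_g}\frac{Z^g_{al}}{a+x_l}\ge\frac{Q(G_g)}{18}.
\end{equation}

\emph{The adversary matrix.} The columns of $\Gamma$ are the low inputs. Its rows are the tuples $(g,a,r,\pi')$ with $q_g(a)>0$ and $r\in R_g$, where such a row stands for the high input $(a,r,\pi')$. For each $l\in G_g$, this row has the entry
\[
\sqrt{p_g(r)}\cdot\frac{Z^g_{al}}{a+x_l}
\]
in the column $(l\,r)\pi'$, which is $\pi'$ with the labels $l$ and $r$ exchanged. (For $l=r$ the column is $\pi'$.) All other entries are zero. Applying $\Gamma$ to the all-ones vector, and using Cauchy--Schwarz with \eqref{eq:Z} and \eqref{eq:groups}, we get
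\[
\|\Gamma\|^2\ge\sum_g\sum_a\Big(\sum_{l\in G_g}\frac{Z^g_{al}}{a+x_l}\Big)^2=\Omega(Q(\sigma)^2).
\]

\emph{One query.} Fix $(i,s)$, and let $D$ hold the differences between the row and column means at $(i,s)$. By Fact~\ref{fact:adv}, it suffices to show $\|\Gamma\circ D\|=O(1)$. A nonzero entry of $\Gamma\circ D$ has $\pi'(i)=r$ or $\pi'(i)=l\ne r$. Write $\Gamma\circ D=E_1+E_2$ accordingly.

The entries of $E_1$ are $\sqrt{p_g(r)}\,\tilde Z^g_{al}$, where $\tilde Z^g_{al}=Z^g_{al}\frac{a+x_l(s)}{a+x_l}$. The columns of $Z^g$ have norm at most $1$, so the Frobenius norm of $\tilde Z^g-Z^g$ is at most $(\sum_l\eps_l^2)^{1/2}$. Thus $\|\tilde Z^g\|^2\le C$ for a constant $C$. For any vector $f$,
\begin{align*}
\|E_1f\|^2&=\sum_g\sum_{r\in R_g}p_g(r)\sum_{\pi':\,\pi'(i)=r}\ \sum_a\Big|\sum_{l\in G_g}\tilde Z^g_{al}\,f((l\,r)\pi')\Big|^2\\
&\le C\sum_g\sum_{r\in R_g}p_g(r)\sum_{l\in G_g}\ \sum_{\pi:\,\pi(i)=l}|f(\pi)|^2=C\|f\|^2 .
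\end{align*}

Each row of $E_2$ has at most one nonzero entry, because $l=\pi'(i)$. The columns are therefore orthogonal. In column $\pi$ we have $r=\pi(i)$, and each difference of means has absolute value $|x_r(s)-x_l(s)|\le x_r$. The squared norm of the column is thus at most
\[
\sum_{g:\,r\in R_g}p_g(r)\,x_r^2\sum_{l\in G_g}\frac{\sum_a(Z^g_{al})^2}{x_l^2}\le\sum_{g:\,r\in R_g}\frac{H(G_g)}{H(R_g)}\le8 .
\]
Hence $\|E_2\|\le\sqrt8$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
In each part, we give a planted family in which a correct answer tells low inputs from high ones. Suppose that the algorithm makes at most $T$ expected queries on every low input. We answer ``high'' if it exceeds $10T$ queries. The resulting distinguisher has error at most $1/5$, so Lemma~\ref{lem:planted} bounds $T$.

For a), first permute the arms at random, so that the expected cost is the same on all permutations of $\mu$. Take $\tau=\mus$, one slot, $\eps_l=0$, and the suboptimal arms as labels. The best arm of $\mu$ stays at a fixed extra position, which is the correct answer exactly on the low inputs.

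For b), take $\tau=\mus+\Delta$. Let $x(z)=\min\{t:\sigma_\Delta((0,t])\ge z\}$ for $z\in(0,n]$. For $l\in[n]$ and $s\in(0,1]$, put $x_l(s)=x(l-1+s)$ and $x_l=x(l)$. The slots are finitely many intervals that partition $(0,1]$, on each of which all $x_l(\cdot)$ are constant. The squared amplitude of $\psi$ at $(i,s)$ is the length of the slot divided by $n$. Every low input then has masses $m$. Every high input satisfies the promise and has top eigenvalue larger than $\mus+\Delta$.

We can take $\eps_1=0$, since $m(\mus)\ge1$, and $\eps_l=1-x_{l-1}/x_l$ for $l\ge2$. Call $l$ \emph{good} if $\eps_l\le8/l$. We apply Lemma~\ref{lem:planted} to the good labels and keep the others in place. It remains to show that $Q(\sigma_\Delta)=O(Q(\sigma))$, where $\sigma$ is the profile of the good labels.

For $0\le k\le\log_2n$, call $k$ \emph{dense} if at least half of the labels in $(2^{k-1},2^k]$ are good. Then $0$ is dense. Put $y_k=x_{2^k}$. If $k$ is not dense, then $y_{k-1}/y_k\le\exp(-2^{k-2}\cdot8/2^k)<1/4$. By construction,
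\[
\sigma_\Delta\preceq\sum_k2^{k+1}\pt{y_k},\qquad\rho:=\sum_{k\text{ dense}}2^{k+1}\pt{y_k}\preceq8\sigma .
\]
Consider the indices $k$ whose last dense index up to $k$ is $k-j$. Their atoms arise from distinct atoms of $\rho$ by multiplying masses by $2^j$ and positions by at least $4^j$. By \eqref{eq:shift} and subadditivity, $Q(\sigma_\Delta)=O(\sum_{j\ge0}2^{-3j/2}Q(\rho))=O(Q(\sigma))$.
\end{proof}

\begin{remark}
All high inputs in b) have spectral gap at least $\Delta$. Suppose that $m$ does too. By Fact~\ref{fact:energy}, preparing the top eigenstate to trace distance $0.05$ then takes $\Omega(Q(\sigma_\Delta))-O(1/\Delta)$ queries.
\end{remark}

\section{Upper Bound: An Instance-Optimal Algorithm with Known $\Delta$}\label{sec:known}

We now match the lower bound for hidden arms.

\begin{theorem}[Formalization of Result~\ref{rst:ub}, hidden arms]\label{thm:known}
There is an algorithm that, given $n$ and $\Delta$, makes $O(Q(\sigma_\Delta))$ expected queries and outputs a number and a state. The number is within $\Delta/2$ of $\mus$ with probability at least $0.95$. If all other eigenvalues are at most $\mus-\Delta$, the state is within trace distance $0.05$ of $\Pi_{\mus}\psi/\|\Pi_{\mus}\psi\|$.
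\end{theorem}

We build the sampler, then the ladder, and finally the search for the budget.

\subsection{Sampling above a Threshold}

For $e<\theta$, put $t=\theta-e$ and $c=(e+\theta)/2$. The \emph{ramp} from $e$ to $\theta$ is
\[
F(\lambda)=\int_{-\infty}^\lambda\frac4{t^2}\Big(\frac t2-|z-c|\Big)_+dz .
\]
It equals $0$ for $\lambda\le e$ and $1$ for $\lambda\ge\theta$.

\begin{lemma}[The filter]\label{lem:filter}
Fix such a ramp, a profile $\rho$, and $K,\eps>0$. Put $y=\sqrt{n/K}\,F(A)\psi$ and $Y=\|y\|^2$. There is an algorithm with $O(1+Q(\rho)/(\eps^2\sqrt K))$ queries that has the following behavior, up to trace distance $\eps$, on every input with
\begin{equation}\label{eq:bounded}
\sum_\lambda m(\lambda)\pt{\theta-\min\{\lambda,e\}}\preceq\rho .
\end{equation}
It outputs the state $y/\|y\|$ with probability $4Y/(1+Y)^2$, and reports failure otherwise.
\end{lemma}
\begin{proof}
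It suffices to prepare the unit vector $\phi=\frac{(1-Y)\oplus2y}{1+Y}$ and measure which summand it is in. We use Fact~\ref{fact:convert}. Primes refer to a second input, and sums range over eigenvalues of positive mass. We have
\begin{equation}\label{eq:gram}
1-\ip\phi{\phi'}=\frac{2Y+2Y'-4\ip y{y'}}{(1+Y)(1+Y')}
=\frac{2n/K}{(1+Y)(1+Y')}\sum_{\lambda,\lambda'}\ip{\Pi_\lambda\psi}{\Pi'_{\lambda'}\psi}\,(F(\lambda)-F(\lambda'))^2 .
\end{equation}

Let $D(\lambda,\lambda')=\int_0^1\frac{dF}{d\lambda}(s\lambda+(1-s)\lambda')\,ds$, so that $(\lambda-\lambda')D=F(\lambda)-F(\lambda')$. The integrand is $4/t^2$ times the overlap of two intervals of length $t/2$, with left ends $s(\lambda-c)$ and $-(1-s)(\lambda'-c)$. Hence $tD/2$ is the inner product of a unit vector depending on $\lambda$ with one depending on $\lambda'$. It follows that there are real vectors $b_1,b_2$ of norm $O(1)$ with
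\[
\ip{b_1(\lambda)}{b_2(\lambda')}=F(\lambda)-F(\lambda')+2tD(\lambda,\lambda')=(\lambda-\lambda'+2t)D(\lambda,\lambda') .
\]
Take $u,v$ from Lemma~\ref{lem:factor} for $\rho$, and define
\[
f(\lambda)=F(\lambda)\,u(\lambda-e)\otimes b_1(\lambda),\qquad g(\lambda)=(1-F(\lambda))\,v(\theta+t-\lambda)\otimes b_2(\lambda),
\]
with $f=0$ for $\lambda\le e$ and $g=0$ for $\lambda\ge\theta$. For $\lambda<\theta$ we have $\theta+t-\lambda\ge\theta-\min\{\lambda,e\}$. So \eqref{eq:bounded} shows that $g$ is well defined and that $\sum m\|g\|^2=O(Q(\rho)^2)$. Also $\sum m\|f\|^2=O(\sum mF^2)=O(KY)$.

Since $(\lambda-e)+(\theta+t-\lambda')=\lambda-\lambda'+2t$, we get $\ip{f(\lambda)}{g(\lambda')}=F(\lambda)(1-F(\lambda'))D(\lambda,\lambda')$. As $D$ is symmetric,
\[
(\lambda-\lambda')\big(\ip{f(\lambda)}{g(\lambda')}-\ip{g(\lambda)}{f(\lambda')}\big)=(F(\lambda)-F(\lambda'))^2 .
\]
By \eqref{eq:gram}, the hypothesis of Fact~\ref{fact:convert} holds for
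\[
\xi=\frac{\sqrt{2n/K}}{1+Y}\sum_\lambda\Pi_\lambda\psi\otimes f(\lambda),\qquad
\zeta=\frac{\sqrt{2n/K}}{1+Y}\sum_\lambda\Pi_\lambda\psi\otimes g(\lambda).
\]
Finally, $\|\xi\|^2=O(Y/(1+Y)^2)=O(1)$ and $\|\zeta\|^2=O(Q(\rho)^2/K)$.
\end{proof}

Whenever $K=2^l$, we run the filter with $\eps=10^{-3}(l+1)^{-3}$.

\subsection{The Ladder of Thresholds}

Let $L$ be the least integer with $2^L>n$. A \emph{ladder on rung $l$} is a sequence $-1=e_L<e_{L-1}<\cdots<e_l$. It is \emph{valid} if the mass strictly above $e_j$ is less than $2^j$ for every $j\ge l$. For a valid ladder and any positive nonincreasing function $h$ on $(-\infty,e_l]$,
\begin{equation}\label{eq:valid}
\sum_\lambda m(\lambda)\pt{h(\min\{\lambda,e_l\})}\preceq\sum_{j=l}^L2^{j+1}\pt{h(e_j)} .
\end{equation}
Indeed, assign each $\lambda$ to the largest $j$ with $\min\{\lambda,e_l\}\le e_j$. Then index $j$ receives mass less than $2^{j+1}$. For $\theta>e_l$, put $\rho_l(\theta)=\sum_{j=l}^L2^{j+1}\pt{\theta-e_j}$. By \eqref{eq:valid}, a valid ladder gives \eqref{eq:bounded} for the ramp from $e_l$ to $\theta$ and $\rho=\rho_l(\theta)$.

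The thresholds should also not be too high. Fix a reference level $\tau>\mus$ and an absolute constant $\eta\in(0,\frac12]$. Put
\[
\sigma=\sum_\lambda m(\lambda)\pt{\tau-\lambda},\qquad k_j=\max\{1,2^{j-8}\},\qquad z_j=\tau-\mu_{[k_j]},\qquad d_j=\tau-e_j .
\]
The ladder is \emph{tight} if $d_{j-1}\ge\min\{\frac34d_j,\eta z_j\}$ for all $l<j\le L$. The initial ladder on rung $L$ is valid and tight.

\begin{lemma}\label{lem:tight}
A tight ladder has $e_l<\tau$ and $Q(\rho_l(\tau))=O(Q(\sigma))$.
\end{lemma}
\begin{proof}
We have $d_L\ge z_L$. By induction, each $j$ has an integer $s(j)\in[0,L-j]$ with $d_j\ge\eta(3/4)^{s(j)}z_{j+s(j)}>0$. Let $\rho=\sum_{j=0}^L2^{j+1}\pt{z_j}$. If $j$ is the largest index with $z_j\le t$, then $\rho((0,t])\le2^{j+2}\le2^{10}k_j\le2^{10}\sigma((0,t])$. So $Q(\rho)=O(Q(\sigma))$. By \eqref{eq:shift}, the atoms of $\rho_l(\tau)$ with $s(j)=s$ contribute at most $2\eta^{-1}(4/(3\sqrt2))^sQ(\rho)$. The sum over $s$ converges because $4<3\sqrt2$.
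\end{proof}

An \emph{upper estimator} takes a state $\phi$ and acts as if it drew $\lambda$ with probability $\|\Pi_\lambda\phi\|^2$ and then returned a random number $U$. The law of $U$ depends only on $\lambda$, and $\Pr[U\ge\lambda]\ge0.99$.

\begin{algo}[One step, from rung $l\ge1$ to rung $l-1$]\label{alg:step}
The inputs are a number $\theta>e_l$ and an upper estimator.
\begin{enumerate}
\item In one \emph{trial}, run the filter five times, with the ramp from $e_l$ to $\theta$, $\rho=\rho_l(\theta)$, and $K=2^l$. Apply the estimator to each state obtained. The value of the trial is the maximum of $\theta$ and the estimates.
\item Let $e_{l-1}$ be the median value of $56l+1$ independent trials.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:step}
If the ladder is valid, it stays valid with probability at least $1-1000^{-l}$. Suppose in addition that it is tight, and that
\begin{enumerate}[label=\roman*).]
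\item $\theta\le e_l+d_l/4$;
\item $\Pr[U\le\tau-\eta z_l]\ge0.99$ for each eigenvalue $\lambda\le\mu_{[k_l]}$.
\end{enumerate}
Then it stays valid and tight with probability at least $1-1000^{-l}$.
\end{lemma}
\begin{proof}
Validity gives $Y<1$, so $4Y/(1+Y)^2\in[Y,4Y]$. An exact filter therefore draws each $\lambda$ with probability between $m(\lambda)F(\lambda)^2/2^l$ and $4m(\lambda)/2^l$.

The new threshold is valid if it is at least $\lambda_0=\mu_{[2^{l-1}]}$. This is automatic when $\lambda_0\le\theta$. Otherwise each filter run draws some $\lambda\ge\lambda_0$ with probability at least $1/2$, and a trial has no such draw with probability at most $1/32$.

The mass strictly above $\mu_{[k_l]}$ is at most $2^{l-8}$. (It is zero when $k_l=1$.) A trial draws from this mass with probability at most $5/64$. If it does not, and the estimates obey ii), then its value $V$ satisfies $\tau-V\ge\min\{\frac34d_l,\eta z_l\}$ by i).

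Errors of the filter and the estimator add at most $5(0.001+0.02)$. So a trial violates one of the required inequalities with probability less than $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-7l}<1000^{-l}$.
\end{proof}

\subsection{The Algorithm with a Given Budget}

\begin{algo}[$\Run(B,\Delta)$]\label{alg:run}\leavevmode
\begin{enumerate}
\item For $l=L,\ldots,1$, perform Algorithm~\ref{alg:step} with the following inputs.
\begin{itemize}
\item Take $\theta=e_l+t$, where $t$ is the smallest number $2^i$, $i\in\mathbb Z$, with $Q(\rho_l(e_l+t))\le B$.
\item For the estimator, apply Fact~\ref{fact:energy} with precision $2^{l/2}/B$ and error $0.01$, and add $2^{l/2}/B$.
\end{itemize}
\item Let $F$ be the ramp from $e_0-\Delta/2$ to $\theta=e_0-\Delta/4$. Let $\rho=\sum_{j=0}^L2^{j+1}\pt{\max\{\Delta/4,\,\theta-e_j\}}$. If $Q(\rho)\le B$, run the filter three times for each $K\in\{1,2,4,\ldots,2^L\}$.
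\item Return $e_0$ and the first state obtained in Step 2, or $\psi$ if there is none.
\end{enumerate}
\end{algo}
The number $t$ exists because $1/t\le Q(\rho_l(e_l+t))\le2^{L/2+1}/t$.

\begin{lemma}\label{lem:run}
$\Run(B,\Delta)$ always makes $O(B+L^2)$ queries, and its ladder on rung $l\ge1$ is valid with probability at least $1-1000^{-l}$. There is a constant $C_1$ such that, if $B\ge C_1Q(\sigma_\Delta)$, the following hold up to total error $0.01$. The ladder is valid and tight for $\tau=\mus+\Delta/4$; we have $\mus\le e_0<\tau$; and the returned state is proportional to $F(A)\psi$, which is supported on eigenvalues larger than $\mus-\Delta/2$.
\end{lemma}
\begin{proof}
Rung $l$ costs $O(l+l^7B/2^{l/2})$ queries, and the filters of Step 2 sum in the same way. The claim on validity follows from the first part of Lemma~\ref{lem:step}.

Now let $B\ge C_1Q(\sigma_\Delta)$ and $\eta=1/2$. The reference profile $\sigma=\sigma_{\Delta/4}$ has $Q(\sigma)\le8Q(\sigma_\Delta)$ by \eqref{eq:shift}. We check the conditions of Lemma~\ref{lem:step} for a valid and tight ladder.

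For i), take the power of two $t'\in(d_l/8,d_l/4]$. Then $e_l+t'-e_j=d_j-d_l+t'\ge d_j/8$ for all $j\ge l$. By \eqref{eq:shift} and Lemma~\ref{lem:tight}, $Q(\rho_l(e_l+t'))\le16Q(\rho_l(\tau))\le B$ when $C_1$ is large. Hence $t\le t'\le d_l/4$.

For ii), note that $k_l/z_l^2\le H(\sigma)\le Q(\sigma)^2$, so $z_l\ge2^{l/2}/(16Q(\sigma))$. With probability $0.99$, the estimator overshoots by at most $2\cdot2^{l/2}/B\le z_l/2$.

Thus the final ladder is valid and tight except with probability $1/999$. Validity and $m(\mus)\ge1$ give $e_0\ge\mus$, and tightness gives $e_0<\tau$. In Step 2, condition \eqref{eq:bounded} follows from \eqref{eq:valid} with $h(\lambda)=\max\{\Delta/4,\theta-\lambda\}$. Since $\tau-\theta\le\Delta/2$, we have $h(e_j)\ge d_j/3$, and so $Q(\rho)\le6Q(\rho_0(\tau))\le B$.

Finally, $F(\mus)=1$, so $KY=\sum mF^2\in[1,n]$. For some $K$ we then have $Y\in[1,2]$, and each of its three runs succeeds with probability at least $8/9$. The total error is at most $1/999+9^{-3}+3\cdot10^{-3}\sum_{l\ge1}l^{-3}<0.01$.
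\end{proof}

\subsection{Finding the Budget}

\begin{algo}[The main algorithm with known $\Delta$]\label{alg:main}
For $j=1,2,\ldots$, let $B=2^j/\Delta$ and $l=\min\{j,L\}$, and do the following.
\begin{enumerate}
\item Execute $\Run(B,\Delta)$. Apply Fact~\ref{fact:energy} to its state with precision $\Delta$ and error $1000^{-j}$. Let $b$ be the outcome minus $\Delta$.
\item Put $h(\lambda)=\Delta+(b-\lambda)_+$ and $\hat Q=Q(\sum_{i=l}^L2^{i+1}\pt{h(e_i)})$.
\item If $\hat Q\le B$, return the output of a fresh execution of $\Run(4C_1B,\Delta)$.
\end{enumerate}
\end{algo}

\paragraph{Finalizing the proof of Theorem~\ref{thm:known}.}
With probability at least $1-2\sum_j1000^{-j}>0.99$, in every stage we have $b\le\mus$ and the ladder on rung $l$ is valid. Suppose this holds and the algorithm stops in stage $j$. Every eigenvalue has $\mus+\Delta-\lambda\ge h(\lambda)$. By \eqref{eq:valid}, those with $\lambda\le e_l$ contribute at most $2\hat Q$ to $Q(\sigma_\Delta)$. The others have mass less than $2^j$, so they contribute at most $2^{j/2}/\Delta\le B$ by Lemma~\ref{lem:blocks}a). This is where the anchor $\Delta$ is used. We conclude that $Q(\sigma_\Delta)\le3B$, and Lemma~\ref{lem:run} gives both output guarantees.

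For the cost, consider a stage with $B\ge C_2Q(\sigma_\Delta)$, where $C_2\ge C_1$ is a large constant. With probability at least $0.98$, the ladder is tight and $b\ge\mus-5\Delta/2$. Then $h(e_i)\ge d_i/3$, so $\hat Q\le6Q(\rho_l(\tau))\le B$ and the algorithm stops. By \eqref{eq:window}, the first such stage has $j=O(L)$ and $B=O(Q(\sigma_\Delta))$. Stage $j$ costs $O(2^j/\Delta+L^2)$. The expected total is therefore $O(Q(\sigma_\Delta)+L^3)$, and $L^3=O(\sqrt n)=O(Q(\sigma_\Delta))$. \qed

\section{Upper Bound: Best-Arm Identification with Unknown Gaps}\label{sec:unknown}

When the arms are known, we can compare any two of them coherently. This lets us dispense with $\Delta$.

\begin{theorem}[Formalization of Result~\ref{rst:ub}, known arms]\label{thm:unknown}
There is an algorithm that, given $n$ and $\delta\in(0,\frac12]$, finds the best arm with probability at least $1-\delta$ and makes $O(Q(\mu)\log(1/\delta))$ expected queries.
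\end{theorem}

Fix a candidate $c$. For $i\ne c$, define the \emph{comparison arm} that, in equal superposition, queries $i$ or queries $c$ and flips the reward. Its mean is $\nu_i=(1+\mu_i-\mu_c)/2$. Thus $c=\star$ if and only if all $\nu_i<1/2$. We first measure the distance from $1/2$ with no iterated-logarithmic loss, using the exponential search of \cite{BBHT98}.

\begin{lemma}\label{lem:gauge}
There are a constant $\eta\in(0,\frac12]$ and a procedure on one arm that outputs some $\hat x>0$ if it halts. If the arm has mean $1/2-x$ with $x>0$, the procedure makes $O(1/x)$ expected queries, and $\eta x\le\hat x\le x$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
For this arm, $\langle0|2P-I\ket0=-2x$. Add a qubit with amplitude $1/2$ on $\ket0$, so that the all-zero outcome has amplitude of modulus $x=\sin\alpha$, where $\alpha\le\pi/6$. In stage $s=0,1,\ldots$, apply Fact~\ref{fact:bbht} five times with $M=2^s$. Let $S$ be the first stage that sees the all-zero outcome.

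Stage $s$ sees it with probability $O(4^sx^2)$, so $\Pr[2^S<\kappa/x]=O(\kappa^2)$. Once $2^s\ge1/\sin2\alpha$, a stage misses it with probability at most $(3/4)^5<1/4$. Hence $\mathbb E[2^S]=O(1/x)$, which bounds the cost. Output $\hat x=\kappa2^{-S}$ for a small constant $\kappa$. The lower bound on $\hat x$ follows from Markov's inequality.
\end{proof}

Next we need a test whose soundness does not depend on the ladder.

\begin{lemma}\label{lem:test}
Given a profile $\rho$ and $K\ge1$, $O(1+Q(\rho)/\sqrt K)$ queries distinguish the following cases with error $1/3$. \emph{High:} at least $K$ arms have $\nu_i\ge1/2$. \emph{Low:} all $\nu_i<1/2$, and $\sum_i\pt{1/2-\nu_i}\preceq\rho$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:convert} with one target for each case, the two being orthogonal. Take $u,v$ from Lemma~\ref{lem:factor} for $\rho$. For a high input with $S=\{i:\nu_i\ge1/2\}$, let $\xi=|S|^{-1}\sum_{i\in S}\ket i\otimes u(\nu_i-\frac12)$ and $\zeta=0$. For a low input, let $\xi=0$ and $\zeta=\sum_i\ket i\otimes v(\frac12-\nu_i)$. The right side of \eqref{eq:convert} is $1$ for inputs in different cases and $0$ otherwise. Moreover, $\|\xi\|\le K^{-1/2}$ and $\|\zeta\|\le2Q(\rho)$.
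\end{proof}

\begin{algo}[$\Verify(c)$]
Work with the $n-1$ comparison arms and their uniform superposition.
\begin{enumerate}
\item Descend the ladder to rung $0$ by Algorithm~\ref{alg:step}, with $\theta=e_l+(\frac12-e_l)/4$. The estimator measures the arm register, applies Lemma~\ref{lem:gauge} to that arm, and returns $U=\frac12-\hat x$.
\item For $j=0,\ldots,L$, run Lemma~\ref{lem:test} with $\rho=\rho_0(\frac12)$ and $K=2^j$. Reduce its error to $10^{-3}4^{-j}$ by a majority of $O(j+1)$ repetitions. Accept if all answers are ``low''.
\end{enumerate}
\end{algo}
All thresholds stay below $1/2$, so Step 2 is well defined. If $c\ne\star$, Step 1 need not halt.

\begin{lemma}\label{lem:verify}
We have $\sum_{c\ne\star}\Pr[\Verify(c)\text{ accepts}]\le0.004$. With probability at least $0.98$, $\Verify(\star)$ accepts within $O(Q(\mu))$ queries.
\end{lemma}
\begin{proof}
Let $c\ne\star$, and suppose the number of other arms with $\mu_i\ge\mu_c$ is in $[2^j,2^{j+1})$. Whatever the ladder is, test $j$ lets $c$ pass with probability at most $10^{-3}4^{-j}$. There are at most $2^{j+1}$ such arms $c$, and summing over $j$ gives the first claim.

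Let $c=\star$ and $\tau=1/2$, so that $Q(\sigma)=2Q(\mu)$. The conditions of Lemma~\ref{lem:step} hold with the constant $\eta$ of Lemma~\ref{lem:gauge}. So the ladder stays valid and tight except with probability $1/999$. In that case the input is low by \eqref{eq:valid}. Step 2 then accepts except with probability $0.002$, and it costs $O(Q(\mu)+L^2)$ by Lemma~\ref{lem:tight}.

Consider a step that starts from a valid and tight ladder on rung $l$. Since $\theta-e_j\ge d_j/4$, each filter run costs $O(1+l^6Q(\mu)/2^{l/2})$. An exact filter yields arm $i$ with probability $p_i\le4/2^l$. Writing $x_i=\frac12-\nu_i$, the expected cost of the estimator per filter run is of order at most
\[
\sum_i\frac{p_i}{x_i}+\frac{l^{-3}}{\min_ix_i}\le\Big(\sum_i\frac{p_i}{x_i^2}\Big)^{1/2}+\frac{l^{-3}}{\min_ix_i}=O\big((2^{-l/2}+l^{-3})Q(\mu)\big),
\]
where the second term accounts for the error of the filter. A step has $O(l)$ filter runs. The steps that start from valid and tight ladders therefore cost $O(Q(\mu)+L^2)$ in expectation. This is $O(Q(\mu))$, as $Q(\mu)\ge\sqrt{n-1}$. Markov's inequality completes the proof.
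\end{proof}

\paragraph{Finalizing the proof of Theorem~\ref{thm:unknown}.}
Keep one execution of $\Verify(c)$ for each arm $c$, paused when not in use. For $B=\sqrt n,2\sqrt n,4\sqrt n,\ldots$, execute $\Run(3C_1B,1/B)$ and measure its state to get a candidate $c$. Then advance $\Verify(c)$ by $\lceil B\rceil$ queries, and output $c$ if it accepts.

By Lemma~\ref{lem:verify}, a wrong arm is ever output with probability at most $0.004$. If $B\ge Q(\mu)$, then $1/B\le\Delta_{[2]}$ and $Q(\sigma_{1/B})\le B+2Q(\mu)\le3B$. So $c=\star$ with probability at least $0.99$ by Lemma~\ref{lem:run}. Consider the first $B$ that exceeds both $Q(\mu)$ and the query bound of Lemma~\ref{lem:verify}. It shows that, with probability at least $0.9$, we output $\star$ within $O(Q(\mu))$ queries.

The rest is standard. Interleave $O(\log(1/\delta))$ copies, and stop when a majority have output the same arm. With probability at least $1-\delta$, this algorithm $\mathcal A(\delta)$ outputs $\star$ within $O(Q(\mu)\log(1/\delta))$ queries. To bound the expectation, run $\mathcal A(\delta/4^k)$ for all $k\ge1$. In phase $j$, advance each copy $k\le j$ by $2^{j-k}$ queries, and return the first answer. The error is at most $\delta$. The first copy that meets its guarantee has index $k$ with probability at most $4^{-(k-1)}$, and the total cost is then $O(2^kQ(\mu)\log(4^k/\delta))$. Summing over $k$ proves the theorem. \qed

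\begin{thebibliography}{99}\small
\bibitem{AKL26} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
\bibitem{AW24} S.~Assadi and C.~Wang. The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. COLT 2024.
\bibitem{Bel15} A.~Belovs. Variations on quantum adversary. arXiv:1504.06943.
\bibitem{BJY24} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum}, 2024.
\bibitem{BY23} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
\bibitem{BBHT98} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik}, 1998.
\bibitem{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.
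\bibitem{CGWZ26} B.~Chen, M.~Gao, X.~Wang, and S.~Zhou. Optimal query complexity for ground-state preparation. arXiv:2609.35668.
\bibitem{CL16} L.~Chen and J.~Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT 2016.
\bibitem{CLQ17} L.~Chen, J.~Li, and M.~Qiao. Towards instance optimal bounds for best arm identification. COLT 2017.
\bibitem{DH96} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
\bibitem{Far64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\bibitem{GA27} Gap-agnostic ground-state preparation via quantum bandits. arXiv:2612.40272.
\bibitem{HLS07} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek. Negative weights make adversaries stronger. STOC 2007.
\bibitem{JSWdW26} S.~Jeffery, R.~D. Somma, F.~Witteveen, and R.~de~Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091.
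\bibitem{JW26} S.~Jeffery and F.~Witteveen. Optimal quantum algorithm for ground-state energy estimation with a guiding state. arXiv:2608.24494.
\bibitem{KW25} N.~Karpov and C.~Wang. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067.
\bibitem{KP70} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
\bibitem{LT20} L.~Lin and Y.~Tong. Near-optimal ground state preparation. \emph{Quantum}, 2020.
\bibitem{MdW23} N.~S. Mande and R.~de~Wolf. Tight bounds for quantum phase estimation and related problems. ESA 2023.
\bibitem{SdW26} R.~D. Somma and R.~de~Wolf. Optimal lower bound for ground-state energy estimation with a guiding state. arXiv:2608.24493.
\bibitem{WYLC21} D.~Wang, X.~You, T.~Li, and A.~M. Childs. Quantum exploration algorithms for multi-armed bandits. AAAI 2021.
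\bibitem{YZZ26} J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
\end{thebibliography}

\appendix

\section{Standard technical tools}\label{sec:tools}

\subsection{Estimation and Amplification}

The first fact is amplitude estimation \cite{BHMT02}. One takes the median of repeated phase estimations of $(2P-I)(2I\otimes\ket0\langle0|-I)$, whose eigenphases on the invariant subspace belonging to $\lambda$ are $\pm\arccos(2\lambda-1)$.

\begin{fact}\label{fact:energy}
Given one copy of a state $\phi\in\mathcal X$, $O(\lceil1/\eps\rceil\log(2/\delta))$ queries produce a number distributed as follows. An eigenvalue $\lambda$ is drawn with probability $\|\Pi_\lambda\phi\|^2$. The output has a law that depends only on $\lambda$, and it is within $\eps$ of $\lambda$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[\cite{BBHT98,BHMT02}]\label{fact:bbht}
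Suppose an outcome has probability $\sin^2\alpha$. After $j$ rounds of amplitude amplification, it has probability $\sin^2((2j+1)\alpha)$. If $j$ is uniform in $\{0,\ldots,M-1\}$ and $M\ge1/\sin2\alpha$, the outcome has probability at least $1/4$.
\end{fact}

\subsection{The Adversary Method}

The next two facts are versions of the state conversion algorithm of \cite{BY23,BJY24} and of the adversary bound of \cite{HLS07,Bel15}. We include proofs for our oracle model.

\begin{fact}\label{fact:convert}
Consider a family of oracles on a fixed space. Suppose that each has a unit target vector $\phi$ in a fixed finite-dimensional space, and vectors $\xi,\zeta\in\mathcal X\otimes\mathcal H$ with $\|\xi\|\le\alpha$ and $\|\zeta\|\le\beta$. Here $\mathcal H$ is a Hilbert space and $\alpha,\beta>0$. Suppose that every ordered pair of oracles satisfies
\begin{equation}\label{eq:convert}
1-\ip\phi{\phi'}=\ip\xi{(A-A')\zeta'}-\ip\zeta{(A-A')\xi'} .
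\end{equation}
Then one algorithm with $O(1+\alpha\beta/\eps^2)$ queries prepares $\phi$ to trace distance $\eps$ on every oracle of the family.
\end{fact}
\begin{proof}
Rescale $\xi$ and $\zeta$ so that both bounds equal $\sqrt{\alpha\beta}$. First let the family be finite, so that $\mathcal H$ can be taken finite-dimensional. Append $\ket0\in\mathcal W$ to $\xi$ and $\zeta$, which replaces $A$ by $P$ in \eqref{eq:convert}. Let
\[
p=P\xi\oplus(I-P)\xi,\qquad r=(I-P)\zeta\oplus(-P\zeta),\qquad S=(2P-I)\oplus(I-2P).
\]
The reflection $S$ costs two queries, fixes $p$, and negates $r$. For $w=(p+r)/\sqrt2$ we have $\|w\|^2\le\alpha\beta$ and
\[
\ip w{w'}-\ip{Sw}{S'w'}=\ip p{r'}+\ip r{p'}=1-\ip\phi{\phi'} .
\]
Fix a unit vector $\phi_0$. The vectors $\phi_0\oplus Sw$ and $\phi\oplus w$ have the same Gram matrix, so one unitary $U$ maps the former to the latter for all oracles.

Start from $N^{-1/2}(\phi_0\oplus\cdots\oplus\phi_0\oplus w)$, with $N$ copies of $\phi_0$. In step $j$, apply $S$ to the last summand, and then $U$ to summand $j$ and the last one. After $N$ steps the vector is $N^{-1/2}(\phi\oplus\cdots\oplus\phi\oplus w)$. The algorithm runs these steps with $0$ in place of $w$, and then discards the index of the summand. Its error is at most $2\|w\|/\sqrt N\le\eps/2$ for $N=\lceil16\alpha\beta/\eps^2\rceil$.

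For an infinite family, the pairs $(\mathcal O,\phi)$ lie in a compact set, and $N$ does not depend on the subfamily. The algorithm for a fine enough finite net thus has error at most $\eps$ on the whole family.
\end{proof}

\begin{fact}\label{fact:adv}
Consider rotation oracles with means in $[\frac18,\frac78]$. Let $\Gamma\ne0$ be a real matrix whose rows are high inputs, possibly repeated, and whose columns are low inputs. Let $D_z$ hold the differences between the row and column means at the basis vector $z$. Distinguishing high from low inputs with error $1/5$ takes $\Omega(\|\Gamma\|/\max_z\|\Gamma\circ D_z\|)$ queries.
\end{fact}
\begin{proof}
Purify the algorithm, and let $\Phi_x$ be its current state on input $x$. Let $\beta,\alpha$ be top left and right unit singular vectors of $\Gamma$, and let $W=\sum_{y,x}\Gamma_{yx}\beta_y\alpha_x\ip{\Phi_y}{\Phi_x}$. Initially $W=\|\Gamma\|$. Splitting the final states by the answer shows that $|W|\le2\sqrt{1/5}\,\|\Gamma\|<0.9\|\Gamma\|$ at the end.

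All rotation oracles are diagonal in one basis, with eigenvalues $f(\mu_z)=\sqrt{1-\mu_z}\pm i\sqrt{\mu_z}$. Let $X_1$ and $X_0$ be the diagonal matrices of the row and column means at $z$. A query changes $W$ by at most the maximum of $\|f(X_1)\Gamma-\Gamma f(X_0)\|$ over $z$ and the sign. By telescoping,
\[
\|(X_1-\tfrac12)^k\Gamma-\Gamma(X_0-\tfrac12)^k\|\le k(3/8)^{k-1}\|X_1\Gamma-\Gamma X_0\| .
\]
The Taylor series of $f$ at $1/2$ has radius $1/2$, and $X_1\Gamma-\Gamma X_0=\Gamma\circ D_z$. So each query changes $W$ by $O(\max_z\|\Gamma\circ D_z\|)$.
\end{proof}

\section{The Complexity Measure and Gap Entropy}\label{sec:entropy}

For a profile $\sigma$, let $p_r$ be the fraction of $H=H(\sigma)$ that comes from $(2^{r-1},2^r]$. The gap entropy of \cite{CL16} is $\Ent=\sum_rp_r\ln(1/p_r)$. The proof below combines the restriction to $O(\log n)$ scales from \cite{KW25} with two classical arguments for triangular truncation: dyadic splitting and the Hilbert transform (cf.\ \cite{KP70}).

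\begin{proposition}\label{prop:entropy}
Let $\sigma$ be supported on $[x_0,2]$, with $\sigma(x_0)\ge1$ and $|\sigma|\le n$. Then
\[
\Omega(1+\Ent)\le Q(\sigma)/\sqrt H\le O\big(\log\log(4+\min\{n,1/x_0\})\big).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:blocks}a), the part of $\sigma$ beyond $\sqrt n\,x_0$ contributes at most $1/x_0\le\sqrt H$. The rest lies in $O(\log(2+\min\{n,1/x_0\}))$ consecutive dyadic intervals. A profile in $2^d$ such intervals has $Q\le(2+5d)\sqrt H$. This follows from part a) for $d=0$, and from part b) with two halves by induction. The upper bound follows.

For the lower bound, let $\sigma'=\sum_r4^{r-1}p_rH\,\pt{2^r}\preceq\sigma$ and $q(2^s)=p_s$, using only the scales with $p_r>0$. Then $M_q(\sigma')$ has entries $\frac12\sqrt{Hp_sp_r}\cdot2^r/(2^r+2^s)$. Partition $[0,1]$ into consecutive intervals $I_r$ of lengths $p_r$. Put $J_{sr}=\int_{I_s}\int_{I_r}\frac{dz'\,dz}{z'-z}$ for $s\ne r$, and $J_{rr}=0$. The antisymmetric matrix with entries $J_{sr}/(\pi\sqrt{p_sp_r})$ is, up to sign, a compression of the Hilbert transform, so its norm is at most $1$. Pairing it with $M_q(\sigma')$ gives
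\[
2Q(\sigma)\ge Q(\sigma')\ge\frac{\sqrt H}{2\pi}\sum_{s<r}\frac{2^r-2^s}{2^r+2^s}J_{sr}\ge\frac{\sqrt H}{6\pi}\sum_{s<r}J_{sr} .
\]
For adjacent intervals of lengths $\alpha$ and $\beta$, the double integral is $(\alpha+\beta)\ln(\alpha+\beta)-\alpha\ln\alpha-\beta\ln\beta$. Applying this to $\bigcup_{s<r}I_s$ and $I_r$ and telescoping gives $\sum_{s<r}J_{sr}=\Ent$. Together with $Q(\sigma)\ge\sqrt H$, this proves the lower bound.
\end{proof}

\begin{remark}
The entropy bound is not tight on all instances. Fix $d\ge2$ and $g=2^{-d}$. Take $4^r$ arms of gap $2^rg$ for each $0\le r<d$. They have $H=d/g^2$ and $\Ent=\ln d$, so $Q=\Theta(\sqrt d\ln d/g)$. Now add $\lceil d\ln d\rceil$ arms of gap $g$. This does not decrease $Q$, while $H$ becomes $\Theta(d\ln d/g^2)$ and $\Ent$ becomes $O(1)$. The new instance has bounded entropy and $Q=\Omega(\sqrt{H\ln d})$. An instance with equal gaps also has bounded entropy, but $Q=\sqrt H$.
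\end{remark}

\end{document}
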